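\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,bm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{illustration}{Illustration}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Tripathy--Ramamoorthy Outer Bound\\for Zero-error Function Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider variable-length codes that compute a function of three finite-valued messages, with zero error, over a four-node network that is not a tree. For independent uniform messages and an arbitrary demand function, Tripathy and Ramamoorthy derived an outer bound on the rate region by counting labels and applying majorization. We prove the same bound by substituting constant blocks for the messages in the decoding identity. The argument takes a few lines, gives the bound in single-letter form, and applies to every memoryless source with a strictly positive joint distribution.

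By a separate short argument, we determine the rate region of this network for the arithmetic sum of three independent fair bits. The least total rate into the terminal is $5/2$, whereas the general bound gives about $2.311$.
\end{abstract}

\section{Introduction}
In network function computation, messages are observed at several nodes of a directed acyclic graph, and a terminal must recover a prescribed function of them. The aim is to find how much communication this requires on each edge. When a source has more than one path to the terminal, its message can be divided among the paths and combined with different messages along each. Figure~\ref{fig:net} shows a basic network with this feature.

Tripathy and Ramamoorthy \cite{TR18} studied zero-error computation on this network, measuring communication by expected codeword length. Their main result is an outer bound on the rate region for an arbitrary demand function. It consists of \cite[Lemma~2 and inequalities (2), (3)]{TR18}, with constants $\gamma$ and $\alpha$ defined in Sections III-A and III-B of that paper. Their proof counts the labels that an encoder must use, and constructs two families of probability mass functions (p.m.f.s) that majorize the conditional p.m.f.s of the labels. It then invokes the Schur-concavity of entropy. The resulting constants are sums over message blocks, which are evaluated separately for each demand function.

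These majorizing p.m.f.s turn out to be the conditional distributions of rows and columns of the function table. The rows and columns can be read off from the codewords and the third message by running the decoder on constant inputs. The bound therefore follows from the fact that applying a function cannot increase entropy.

\subsection{Related work}
Appuswamy \emph{et al.} \cite{AFKZ} showed that the fixed-length computation capacity of this network for the arithmetic sum of three bits is $\log_6 4$. Fixed-length bounds for general networks, based on equivalence classes of messages, were developed in \cite{AFKZ,HTYG,GYYL}. Variable-length codes for the arithmetic sum were considered in \cite{TR16}, and \cite{TR18} placed the least sum rate into the terminal between $2.311$ and $2.5$. More recently, Guang, Yang and Zhang \cite{GYZ} obtained lower bounds for uniquely decodable codes on arbitrary networks, using characteristic graphs and a substitution lemma for clique entropy. They also sharpened these bounds by refining the source distribution, with the arithmetic sum as their example. We treat only the network of Figure~\ref{fig:net} and do not reprove their results.

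The ingredients of our proof have precedents. Rows of the function table appear in the converse of Han and Kobayashi \cite{HK}. The closest argument to ours is that of Kuzuoka and Watanabe \cite{KW}. For computation with side information, they run the decoder on altered side information to identify what it necessarily learns; see also \cite{Wat} for several encoders and \cite{MKS} for a broadcast problem. The choice of conditioning variables, namely the third message and the function value, is taken from \cite{TR18}. Lemma~\ref{lem:length} is a form of the known bounds for one-to-one codes \cite{LC,AO}.

\subsection{Main contributions}
\begin{itemize}
\item We prove all the inequalities of the outer bound of \cite{TR18} from one identity (Theorem~\ref{thm:main}). The proof uses no label counting, majorization or graph entropy. It needs only that the source is memoryless and that every message triple has positive probability.
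\item For independent uniform messages, we show that $\gamma$ and $\alpha$ are exactly two single-letter conditional entropies. The examples of \cite{TR18} can then be evaluated without sums over blocks.
\item For the arithmetic sum of three independent fair bits, we find the rate region on all four edges (Theorem~\ref{thm:sum}). We are not aware of an earlier determination of this region. This result plays no part in the proof of Theorem~\ref{thm:main}.
\end{itemize}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:bounds} proves the outer bound, matches its constants with those of \cite{TR18}, and treats the examples. Section~\ref{sec:concl} concludes. We use only textbook properties of entropy and of prefix codes \cite[Chs.~2 and~5]{CT}.

\section{Problem formulation}\label{sec:form}
\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,minimum size=7mm,inner sep=0pt}]
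\node[v] (s3) at (0,1.2) {$s_3$};
\node[v] (s1) at (-1.6,0) {$s_1$};
\node[v] (s2) at (1.6,0) {$s_2$};
\node[v] (t) at (0,-1.2) {$t$};
\draw[->] (s3) -- node[above left] {$\bm Z_{31}$} (s1);
\draw[->] (s3) -- node[above right] {$\bm Z_{32}$} (s2);
\draw[->] (s1) -- node[below left] {$\bm Z_{1}$} (t);
\draw[->] (s2) -- node[below right] {$\bm Z_{2}$} (t);
\end{tikzpicture}
\caption{The network and the codewords on its edges. Node $s_j$ observes $X_j^k$, and $t$ is the terminal.}
\label{fig:net}
\end{figure}

Let $\mathcal A$ be a finite message alphabet with $|\mathcal A|\ge2$, and let $f:\mathcal A^3\to\mathcal B$ be any demand function. \emph{All logarithms and entropies are to the base $|\mathcal A|$.} This absorbs the normalizing factors in \cite{TR18}.

The messages $(X_1,X_2,X_3)$ have a strictly positive joint p.m.f.\ on $\mathcal A^3$, and $Y\triangleq f(X_1,X_2,X_3)$. The setting of \cite{TR18} is the case of the uniform p.m.f. The source produces $k$ independent copies of the triple, and node $s_j$ observes $X_j^k=(X_j^{(1)},\dots,X_j^{(k)})$. The function $f$ acts on blocks componentwise, so that $Y^k=f(X_1^k,X_2^k,X_3^k)$.

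\subsection{Variable-length network codes}
Let $\mathcal Z$ be a code alphabet of finite size $D\ge2$. Write $\mathcal Z^*$ for the set of finite words over $\mathcal Z$, and $\ell(\bm z)$ for the length of a word.

\begin{definition}
A code of block length $k$ consists of four encoders with values in $\mathcal Z^*$, which produce the codewords
\[
\bm Z_{3u}=\phi_{3u}(X_3^k),\qquad \bm Z_u=\phi_u(X_u^k,\bm Z_{3u}),\qquad u=1,2,
\]
and a decoder $\psi$ such that $\psi(\bm Z_1,\bm Z_2)=Y^k$ with probability one. The codewords need not be prefix-free or uniquely decodable.
\end{definition}

\begin{definition}
A tuple $(R_{31},R_{32},R_1,R_2)$ is \emph{admissible} if, for every $\epsilon>0$, there are codes of arbitrarily large block length $k$ with
\[
\E\ell(\bm Z_e)\,\log D\le k(R_e+\epsilon)\qquad\text{for all } e\in\{31,32,1,2\}.
\]
The \emph{rate region} is the set of admissible tuples.
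\end{definition}

\section{Bounds on the rate region}\label{sec:bounds}
We first pass from expected lengths to entropies.

\begin{lemma}\label{lem:length}
For every admissible tuple there is a sequence of codes with $k\to\infty$ such that $H(\bm Z_e)\le kR_e+o(k)$ on every edge $e$.
\end{lemma}
\begin{IEEEproof}
Choose codes with $\E\ell(\bm Z_e)\log D\le kR_e+o(k)$. There are $D^n$ words of each length $n\ge0$, so $q(\bm z)=\frac1{k+1}\big(\frac{k}{(k+1)D}\big)^{\ell(\bm z)}$ is a p.m.f.\ on $\mathcal Z^*$. Since relative entropy is non-negative,
\[
H(\bm Z_e)\le-\E\log q(\bm Z_e)=\E\ell(\bm Z_e)\big(\log D+\log(1+1/k)\big)+\log(k+1)\le kR_e+o(k).
\]
\end{IEEEproof}

The bound is expressed through three random parts of the function table:
\[
T_1\triangleq\big(f(X_1,b,X_3)\big)_{b\in\mathcal A},\qquad
T_2\triangleq\big(f(a,X_2,X_3)\big)_{a\in\mathcal A},\qquad
T_3\triangleq\big(f(a,b,X_3)\big)_{a,b\in\mathcal A}.
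\]
Thus $X_3$ selects a matrix $T_3$, in which $X_1$ selects the row $T_1$ and $X_2$ selects the column $T_2$. We write $T_j^k$ for the $k$ copies of $T_j$ obtained from a block of messages.

\begin{theorem}\label{thm:main}
For any demand function and any strictly positive message p.m.f., every admissible tuple satisfies
\begin{align}
R_{31}+R_{32}&\ge H(T_3),\label{eq:b1}\\
R_u&\ge H(T_u|X_3),\qquad u=1,2,\label{eq:b2}\\
R_1+R_2&\ge H(Y)+H(T_1,T_2|Y,X_3).\label{eq:b3}
\end{align}
\end{theorem}

\subsection{Lower bounds on the entropy of the codewords}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a code. Every triple of message blocks has positive probability, so the decoder is correct on all of them. In particular, it remains correct when $X_1^k$ is replaced by a constant block $\bar a=(a,\dots,a)$, or $X_2^k$ by a constant block $\bar b$, or both. Hence, for all $a,b\in\mathcal A$,
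\begin{align*}
f(X_1^k,\bar b,X_3^k)&=\psi\big(\bm Z_1,\ \phi_2(\bar b,\bm Z_{32})\big),\\
f(\bar a,X_2^k,X_3^k)&=\psi\big(\phi_1(\bar a,\bm Z_{31}),\ \bm Z_2\big),\\
f(\bar a,\bar b,X_3^k)&=\psi\big(\phi_1(\bar a,\bm Z_{31}),\ \phi_2(\bar b,\bm Z_{32})\big).
\end{align*}
As $a$ and $b$ vary, the left sides list all the entries of $T_1^k$, $T_2^k$ and $T_3^k$, respectively. So $T_3^k$ is a function of $(\bm Z_{31},\bm Z_{32})$. Since $X_3^k$ determines $\bm Z_{31}$ and $\bm Z_{32}$, we also see that $T_u^k$ is a function of $(\bm Z_u,X_3^k)$ for $u=1,2$. Finally, $Y^k$ is a function of $(\bm Z_1,\bm Z_2)$. Neither conditioning nor applying a function increases entropy, and the $k$ components are i.i.d. Therefore
\begin{align*}
H(\bm Z_{31})+H(\bm Z_{32})&\ge H(T_3^k)=kH(T_3),\\
H(\bm Z_u)&\ge H(T_u^k|X_3^k)=kH(T_u|X_3),\\
H(\bm Z_1)+H(\bm Z_2)&\ge H(\bm Z_1,\bm Z_2)=H(Y^k)+H(\bm Z_1,\bm Z_2|Y^k)\\
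&\ge H(Y^k)+H(T_1^k,T_2^k|Y^k,X_3^k)=kH(Y)+kH(T_1,T_2|Y,X_3).
\end{align*}
Apply these inequalities to the codes of Lemma~\ref{lem:length}, divide by $k$, and let $k\to\infty$.
\end{IEEEproof}

\subsection{Values of $\gamma$ and $\alpha$}
We now check that, for independent uniform messages, Theorem~\ref{thm:main} is exactly the bound of \cite{TR18}. In our units that bound reads
\[
R_{31}+R_{32}\ge H(g(X_3^k))/k,\qquad R_u\ge\gamma_u,\qquad R_1+R_2\ge H(Y^k)/k+\alpha,
\]
where we have added the subscript $u$ to $\gamma$. We recall the definition of each quantity and identify it.
\begin{itemize}
\item The value $g(\bm x_3)$ is the class of $\bm x_3\in\mathcal A^k$, two blocks being equivalent when they give the same map $f(\cdot,\cdot,\bm x_3)$. This holds exactly when they give the same $T_3^k$. Thus $H(g(X_3^k))=kH(T_3)$.

\item Given $X_3^k=\bm a_3$, two values of $X_1^k$ are equivalent when, in each component, they give the same value of $f$ for every value of $X_2$. The definition for $X_2^k$ is symmetric. The classes of $X_u^k$ are thus the level sets of $T_u^k$. The vector $\bm d_u(\bm a_3)$ lists their sizes, so $\bm d_u(\bm a_3)/|\mathcal A|^k$ is the conditional p.m.f.\ of $T_u^k$, up to order and zero entries. Hence
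\[
\gamma_u\triangleq\frac1k\sum_{\bm a_3}\Pr\{X_3^k=\bm a_3\}\,H\Big(\frac{\bm d_u(\bm a_3)}{|\mathcal A|^k}\Big)=\frac1kH(T_u^k|X_3^k)=H(T_u|X_3).
\]

\item The set $A_{123}(\bm b,\bm a_3)$ consists of the triples of message blocks with $Y^k=\bm b$ and $X_3^k=\bm a_3$. The vector $\bm h_{\bm b,\bm a_3}$ counts its elements in each pair of classes, that is, in each level set of $(T_1^k,T_2^k)$. The messages are conditionally uniform on this set, so the normalized counts form the conditional p.m.f.\ of $(T_1^k,T_2^k)$. Summing over the pairs $(\bm b,\bm a_3)$ of positive probability, we get
\[
\alpha\triangleq\frac1k\sum_{\bm b,\bm a_3}\Pr\{Y^k=\bm b,X_3^k=\bm a_3\}\,H\Big(\frac{\bm h_{\bm b,\bm a_3}}{|A_{123}(\bm b,\bm a_3)|}\Big)=H(T_1,T_2|Y,X_3).
\]
\end{itemize}
Since $H(Y^k)=kH(Y)$, the two sets of bounds coincide for every $f$ and every $k$. This completes the proof of the main result of \cite{TR18}. The rest of the section concerns examples.

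\begin{remark}
Given $X_3$, the value of $f$ is unchanged if we replace $X_1$ by a symbol with the same row, and then $X_2$ by a symbol with the same column. So $Y$ is a function of $(T_1,T_2,X_3)$, which gives $H(T_1,T_2|Y,X_3)=H(T_1,T_2|X_3)-H(Y|X_3)$. For independent messages, \eqref{eq:b3} therefore becomes
\begin{equation}\label{eq:indep}
R_1+R_2\ge H(T_1|X_3)+H(T_2|X_3)+I(Y;X_3).
\end{equation}
\end{remark}

\begin{illustration}
The running example of \cite{TR18} has independent uniform messages in $GF(3)$. For $X_3=0,1,2$, the matrix $T_3$ is, respectively,
\[
\begin{bmatrix}0&2&1\\1&0&2\\2&1&0\end{bmatrix},\qquad
\begin{bmatrix}0&0&0\\0&0&0\\1&0&0\end{bmatrix},\qquad
\begin{bmatrix}1&1&0\\1&1&1\\1&1&1\end{bmatrix}.
\]
The first matrix has three distinct rows, and each of the others has exactly two equal rows. The same holds for the columns. Hence
\[
\gamma_u=\tfrac13+\tfrac23H(\tfrac13,\tfrac23)=1-\tfrac49\log_32\approx0.7196.
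\]
Counting entries gives $I(Y;X_3)=H(\frac49,\frac49,\frac19)-\frac13-\frac23H(\frac19,\frac89)=\frac13$. By \eqref{eq:indep}, $R_1+R_2\ge\frac73-\frac89\log_32\approx1.7725$. Both values agree with \cite{TR18}.
\end{illustration}

\subsection{Example: sum over $GF(2)$}
Let the messages be independent fair bits and let $Y$ be their sum modulo $2$. Then $H(T_3)=H(T_u|X_3)=1$, so $R_{31}+R_{32}\ge1$ and $R_1,R_2\ge1$.

As shown in \cite{TR18}, these bounds are met by the following \emph{splitting code}. Fix $\lambda\in[0,1]$. Node $s_3$ sends its first $\lfloor\lambda k\rfloor$ bits to $s_1$ and the others to $s_2$. Each of these nodes adds the bits it receives to the corresponding components of its own block, and the terminal adds the two resulting blocks. The vector on each edge is sent with an optimal $D$-ary prefix code, for which $\E\ell(\bm Z_e)\log D\le H(\bm Z_e)+\log D$. This achieves the tuple $(\lambda,1-\lambda,1,1)$.

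\subsection{Example: arithmetic sum}
Let the messages again be independent fair bits, and let $Y=X_1+X_2+X_3$ over the integers. Now $H(T_3)=H(T_u|X_3)=1$ and $I(Y;X_3)=H(\frac18,\frac38,\frac38,\frac18)-\frac32$. So \eqref{eq:indep} gives
\[
R_1+R_2\ge\tfrac72-\tfrac34\log_23\approx2.31128,
\]
as in \cite{TR18}. For this function the following lemma leads to the exact region. It is an entropy analogue of the inequality $|S+\{0,1\}^k|\ge2^k|S|^{1/2}$ for finite $S\subset\mathbb Z^k$, which is a special case of the sumset bounds in \cite{MRSZ,GMRSZ}. A direct proof is in Appendix~\ref{app:cube}.

\begin{lemma}\label{lem:cube}
Let $W\in\mathbb Z^k$ and $U$ be random variables with finitely many values. Let $V$ be uniform on $\{0,1\}^k$ and independent of $(W,U)$. Then, in bits,
\[
H(V|V+W,U)\le\tfrac12H(W|U)\le H(V+W|U)-k.
\]
\end{lemma}

\begin{theorem}\label{thm:sum}
For the arithmetic sum of three independent fair bits, a tuple is admissible if and only if
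\begin{gather}
R_{31},R_{32}\ge0,\qquad R_1,R_2\ge1,\qquad R_{31}+R_{32}\ge1,\label{eq:old}\\
R_1+R_2\ge\tfrac52,\qquad 2R_1+R_{32}\ge3,\qquad 2R_2+R_{31}\ge3.\label{eq:new}
\end{gather}
\end{theorem}
\begin{IEEEproof}
The necessity of \eqref{eq:old} follows from Theorem~\ref{thm:main} and the non-negativity of lengths. For \eqref{eq:new}, fix a code and put
\[
\delta_1\triangleq H(X_1^k|\bm Z_1,\bm Z_2),\qquad \delta_2\triangleq H(X_2^k|\bm Z_1,\bm Z_2,X_1^k).
\]
The pair $(\bm Z_1,\bm Z_2)$ is a function of the messages and determines $Y^k$. Also $X_3^k=Y^k-X_1^k-X_2^k$. The chain rule thus gives $H(\bm Z_1,\bm Z_2)=3k-\delta_1-\delta_2$. We apply Lemma~\ref{lem:cube} three times, always with $W=Y^k-V$.

With $V=X_1^k$ and $U=\bm Z_2$, we obtain
\begin{equation}\label{eq:d1}
\delta_1\le H(X_1^k|Y^k,\bm Z_2)\le H(Y^k|\bm Z_2)-k\le H(\bm Z_1)-k.
\end{equation}
With $V=X_2^k$ and $U=(\bm Z_1,X_1^k)$, we obtain $\delta_2\le H(X_2^k|Y^k,U)\le\frac12H(X_3^k|\bm Z_1,X_1^k)$. As $\bm Z_1$ is a function of $(X_1^k,X_3^k)$, it follows that
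\begin{equation}\label{eq:d2}
\delta_1+2\delta_2\le H(X_1^k|\bm Z_1)+H(X_3^k|\bm Z_1,X_1^k)=2k-H(\bm Z_1).
\end{equation}
Adding \eqref{eq:d1} and \eqref{eq:d2} gives $\delta_1+\delta_2\le k/2$. Hence $H(\bm Z_1)+H(\bm Z_2)\ge H(\bm Z_1,\bm Z_2)\ge5k/2$.

Next take $V=X_1^k$ and $U=(X_2^k,\bm Z_{32})$. Since $U$ determines $\bm Z_2$,
\[
H(\bm Z_1)\ge H(Y^k|U)\ge k+\tfrac12H(X_3^k|X_2^k,\bm Z_{32})=\tfrac32k-\tfrac12H(\bm Z_{32}).
\]
By symmetry, $H(\bm Z_2)\ge\frac32k-\frac12H(\bm Z_{31})$. Lemma~\ref{lem:length} now yields \eqref{eq:new}.

For sufficiency, use the splitting code with integer addition, as in \cite{AFKZ,TR16}. The sum of two independent fair bits has entropy $3/2$, so this code achieves
\begin{equation}\label{eq:ach}
\big(\lambda,\ 1-\lambda,\ 1+\lambda/2,\ 1+(1-\lambda)/2\big).
\end{equation}
Given a tuple satisfying \eqref{eq:old} and \eqref{eq:new}, let $\lambda_u=\min\{R_{3u},2(R_u-1)\}\ge0$. The four inequalities that involve a sum of rates say precisely that $\lambda_1+\lambda_2\ge1$. For $\lambda=\min\{\lambda_1,1\}$ we have $\lambda\le\lambda_1$ and $1-\lambda\le\lambda_2$. The given tuple then dominates \eqref{eq:ach} in every component, and so is admissible.
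\end{IEEEproof}

\begin{remark}
By Theorem~\ref{thm:sum}, the least possible value of $\max_eR_e$ is $5/4$. The computation rate $0.8$ achieved in \cite[Example~1]{TR18} is therefore optimal in this model.
\end{remark}

\section{Conclusions and future work}\label{sec:concl}
The outer bound of \cite{TR18} measures the entropy of those parts of the function table that any zero-error code reveals when its decoder is run on constant inputs. This description gives a short proof and a single-letter formula, valid for every strictly positive message p.m.f. For independent fair bits, the bound is tight for the $GF(2)$-sum and is not tight for the arithmetic sum, whose region is given by Theorem~\ref{thm:sum}. We have not determined the rate region for a general demand function. A natural next step is to look for counterparts of Lemma~\ref{lem:cube} for larger alphabets and for other functions.

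\appendices
\section{Proof of Lemma~\ref{lem:cube}}\label{app:cube}
\begin{IEEEproof}
The two outer terms add up to $H(V,W|U)-k=H(W|U)$, so it suffices to prove the right-hand inequality. By conditioning on each value of $U$ and averaging, we may take $U$ to be constant.

First let $k=1$, and put $q_n=\Pr\{W\in\{n-1,n\}\}$, so that $\Pr\{V+W=n\}=q_n/2$. The numbers $q_n$ with $n$ odd form the p.m.f.\ of $\lfloor W/2\rfloor$, and those with $n$ even form the p.m.f.\ of $\lceil W/2\rceil$. Since $W=\lfloor W/2\rfloor+\lceil W/2\rceil$,
\[
H(V+W)=1-\tfrac12\sum_nq_n\log_2q_n=1+\tfrac12H(\lfloor W/2\rfloor)+\tfrac12H(\lceil W/2\rceil)\ge1+\tfrac12H(W).
\]

For general $k$, let a superscript $<i$ denote the first $i-1$ components. Expand $H(V+W)$ by the chain rule, and condition its $i$th term on all of $(V^{<i},W^{<i})$, which cannot increase it. We may then drop $V^{<i}$, because it is independent of $(W,V^{(i)})$. Applying the case $k=1$ for each value of $W^{<i}$ gives
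\[
H(V+W)\ge\sum_{i=1}^kH\big(V^{(i)}+W^{(i)}\big|W^{<i}\big)\ge\sum_{i=1}^k\Big(1+\tfrac12H\big(W^{(i)}\big|W^{<i}\big)\Big)=k+\tfrac12H(W).
\]
\end{IEEEproof}

\end{document}
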